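# The Adaptivity Cost of Transition Transfer in Composite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai, Chen and Yang (2025) study transfer between composite MDPs whose transition cores differ in $e$ entries, the source core being a rank-$r$ matrix plus an $s$-sparse matrix. Their algorithm changes its policy after every target episode, and its analysis assumes well-conditioned data. We determine how much of this exploration can be planned in the source.

Suppose the source is known, there are $A$ actions, the horizon is $H$, and the policy may be updated $B$ times. We prove that reaching a small constant average regret takes
$$A^{\lfloor e/B\rfloor+1}$$
target episodes in the worst case, up to a factor $((r+s+e)H)^{O(e)}$ and logarithms. Thus $e+1$ updates are necessary and sufficient for a cost linear in $A$. The upper bound rests on a structural theorem. From the source alone one can build a library of policies that explores every rank-$e$ perturbation, however large, once $e$ actions per episode are changed.

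## 1 Introduction

Transfer reinforcement learning (RL) uses a well-understood source task to shorten learning in a related target task. Episodes are only one of the costs of working in the target. Each new policy may also need to be validated and deployed, so it is useful to do as much planning as possible beforehand.

Consider a fleet of warehouse robots with an accurate simulator, moved to a site where a few mechanisms behave differently. The fleet can collect many trajectories in parallel, but its software can be replaced only a few times. Ideally, one exploration policy designed in the simulator would reveal all the differences.

Chai, Chen and Yang (2025) model such differences by an $e$-sparse change of a low-rank plus sparse transition core. With abundant source data, they state a regret bound of $\tilde O(\sqrt{eH^5N})$ for their algorithm UCB-TQL, which replans in each of the $N$ episodes. The proof assumes a lower bound on the smallest eigenvalue of the design matrix. Their supplement verifies this when initial states are diverse and actions barely affect the features, and it suggests a fixed policy for the warm start.

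We ask whether a known source can supply this exploration in general, and how many updates are needed when it cannot. Our contributions are the following.

- **A lower bound for every update budget.** With $B$ updates, regret stays linear for $(cAsH/e^2)^{\lfloor e/B\rfloor+1}/(8e)$ episodes, however much source data is available (Theorem 1).
- **A structural theorem.** A source has a library of stationary policies whose size does not depend on the numbers of states, actions or features. In every target, library policies with $e$ altered stages cover what any stationary policy visits (Theorem 2). This also identifies the best design a fixed warm start can guarantee, as a power of $A$ (Corollary 1).
- **A matching algorithm.** The exponent $\lfloor e/B\rfloor+1$ of $A$ is attained for every $B$. The algorithm needs no eigenvalue, incoherence or norm condition, and its bound is logarithmic in the feature dimensions (Theorem 3).

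### 1.1 Related Work

**Transfer RL.** Recent work on shifted dynamics bounds the regret of fully online learners (Chen et al., 2026; Zhang and Sinclair, 2026). The closest work on transferring exploration is Wagenmaker et al. (2024). They show that exploratory policies learned in a low-rank simulator remain useful when the two kernels are uniformly close in total variation. Our kernels may be at total variation distance one, and only the rank of their difference is small.

**RL with few policy updates.** Without a source, polynomial sample complexity requires a number of deployments nearly linear in $H$ (J. Huang et al., 2022; Qiao et al., 2022). Barnea, Levy and Mansour (2026) prove that tabular reward-free exploration in $B<H$ phases needs $\Omega(A^{H/B}/B)$ episodes per phase. Our lower bound adapts the chain-of-locks argument of this literature, together with the waiting states and trees of Domingues et al. (2021). The main new point is the converse: a sparse change behaves like at most $e+1$ locks, however long the horizon or complicated the source.

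**Structured MDPs and algebraic methods.** Golowich, Moitra and Rohatgi (2024) learn sparse linear MDPs without eigenvalue conditions by building policy covers stage by stage. Our algorithm uses three established tools: maximum likelihood (Agarwal et al., 2020), spanners of state distributions (A. Huang et al., 2023), and passage to stationary policies by discounting (Zhang, Ji and Du, 2022).

Theorem 2 draws on low-rank updates of polynomial matrices (van den Brand and Saranurak, 2019) and on selecting representatives by spanning a space of determinants (Lovász, 1977). Sekhari et al. (2021) use characteristic polynomials to obtain RL guarantees exponential in the rank of the kernel. Our exponent is the rank of the difference.

## 2 Problem Formulation

**Episodic MDPs.** The state space $\mathcal X$ and action space $\mathcal A$ are finite, with $A=|\mathcal A|$. The horizon is $H\ge2$, the initial law is $\rho$, and rewards are known and lie in $[0,1]$. An episode is a sequence $x_1,a_1,\dots,x_H,a_H,x_{H+1}$ generated by a time-homogeneous kernel, which we view as a matrix with rows $(x,a)$ and columns $x'$.

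A policy may be randomized and may depend on the history of the current episode. It is *Markov* if it uses a rule $\pi_h(a\mid x)$ at stage $h$, and *stationary* if this rule does not depend on $h$. With $V^\pi$ the expected total reward in the target,
$$\mathrm{Regret}(N)=\mathbb E\sum_{n=1}^N\bigl(V^*-V^{\pi_n}\bigr).$$

**Composite MDPs.** Given features $\phi(x,a)\in\mathbb R^p$ and $\psi(x')\in\mathbb R^q$, the source and target kernels are
$$P_0(x'\mid x,a)=\phi(x,a)^\top(L+S)\psi(x'),\qquad P(x'\mid x,a)=\phi(x,a)^\top(L+S+D)\psi(x').$$
Here $\operatorname{rank}L\le r$, $\|S\|_0\le s$, $\|D\|_0\le e$ and $e\ge1$. Put $k=r+s+e$. Both kernels have rank at most $k$, and $\operatorname{rank}(P-P_0)\le e$.

**Definition 1 (Learner with $B$ updates).** The learner knows everything except $D$. It chooses a policy before the first episode and may replace it at most $B\ge1$ times, between episodes. The times and the new policies may depend on all data collected so far.

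Throughout, $c$ and $C$ denote positive universal constants, and
$$g=\lfloor e/B\rfloor+1=\lceil (e+1)/B\rceil .$$

**Remark 1.** A learner that knows $P_0$ can simulate source episodes. Our lower bound therefore holds for every source sample size. Our upper bound concerns the limit in which the source has been learned exactly.

## 3 Limits of Transition Transfer with Few Updates

### 3.1 A Hard Family of Composite MDPs

Let $A\ge7$, $s\ge e+3$ and $H\ge16(e+1)\log_2s$. Define
$$m=\Bigl\lfloor\frac{s-2}{e+1}\Bigr\rfloor,\qquad T=\Bigl\lfloor\frac{H}{16(e+1)}\Bigr\rfloor,\qquad W=(A-3)mT.$$
Then $W\ge\max\{8,\ cAsH/e^2\}$.

**States.** There are $e+1$ levels, each a binary tree of $m$ rooms in which room $u$ has children $2u$ and $2u+1$. Room $u$ of level $j$ contains $T$ states, with uniform law $\nu_{j,u}$. There are also $M$ dead states, with uniform law $\nu_\dagger$, and an absorbing state $\star$. The reward is $1$ at $\star$ and $0$ elsewhere. The initial law is $\nu_{1,1}$.

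**Source.** In a room, one action redraws the state within that room. Two actions lead to a uniform state of the respective child, or to $\nu_\dagger$ if that child does not exist. The other $A-3$ actions, called *tries*, lead to $\nu_\dagger$. So does every action at a dead state.

**Targets.** Each level $j$ has a *key* $\kappa_j$, which is one of its $W$ state–try pairs. For $j<e$, playing $\kappa_j$ leads to $\nu_{j+1,1}$. Playing $\kappa_e$ or $\kappa_{e+1}$ leads to $\frac12\nu_{e+1,1}+\frac12\delta_\star$. All other transitions are those of the source. The last two keys have the same destination, which lets $e$ entries encode $e+1$ keys.

### 3.2 Regret Lower Bound

**Theorem 1 (Regret lower bound).** The family above is composite with $\operatorname{rank}L=1$, $\|S\|_0\le s$ and $\|D\|_0=e$. For large $M$ it satisfies the incoherence and sufficient-sparsity assumptions of Chai, Chen and Yang (2025). For every $N$ and every learner with $B$ updates, some target in the family has
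$$\mathrm{Regret}(N)\ \ge\ \frac H8\,\min\Bigl\{N,\ \Bigl\lfloor \frac{W^{g}}{8e}\Bigr\rfloor\Bigr\}.$$

**Remark 2.** To find $e+1$ keys before its last update, the learner must find $g$ new keys under a single policy. A wrong try is fatal, so one episode does this with probability at most $W^{-g}$. Supplement A makes this precise for data-dependent update times.

## 4 Transition Transfer with a Source Library

### 4.1 The Library and the Algorithm

Given a set $\mathcal L$ of stationary policies, let $\Pi_j$ be the set of Markov policies that agree with a single member of $\mathcal L$ at all but at most $j$ stages. For $f:\mathcal X\to[0,\infty)$, write
$$J(\pi)=\mathbb E^\pi_P\sum_{h=1}^Hf(x_h).$$

**Theorem 2 (Source library).** Let $P_0$ be a kernel of rank at most $k$, and let $1\le e\le k$. There is a set $\mathcal L$ of at most $(kH)^{Ce}$ stationary policies, depending only on $P_0,k,e,H$, with the following property. For every kernel $P$ with $\operatorname{rank}(P-P_0)\le e$, every initial law, every $f\ge0$ and every stationary policy $\pi^*$,
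$$J(\pi^*)\ \le\ (kH)^{Ce}\max_{\pi\in\Pi_e}J(\pi).$$

For $\pi\in\mathcal L$, let $\pi^+=(1-\frac1H)\pi+\frac1H\mathrm{Unif}(\mathcal A)$. Let $\pi_{\rm fix}$ draw $\pi$ uniformly from $\mathcal L$ and follow $\pi^+$ for the episode. Denote the target design matrix of a policy by
$$\Sigma_\pi=\mathbb E_P^\pi\sum_{h=1}^H\phi(x_h,a_h)\phi(x_h,a_h)^\top .$$

**Corollary 1 (Fixed warm start).** For every target and every stationary policy $\pi^*$,
$$\Sigma_{\pi_{\rm fix}}\succeq A^{-(e+1)}(kH)^{-Ce}\,\Sigma_{\pi^*}.$$
Conversely, for every fixed policy $\pi$ there are a target from Section 3.1 and a stationary $\pi^*$ for which $\Sigma_\pi\succeq\lambda\Sigma_{\pi^*}$ forces $\lambda\le6W^{-(e+1)}$.

**Remark 3.** Theorem 2 and the first part of Corollary 1 use only the rank of the difference. They therefore also cover differences supported on $e$ rows or $e$ columns, two structures proposed for future study by Chai, Chen and Yang (2025).

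Theorem 2 lets the number of altered stages play the role of the horizon. Reaching a state takes $e$ altered stages, and testing an action there takes one more. The algorithm handles $g$ of these per phase. It uses a finite net $\mathcal N$ of the possible targets, specified in Supplement C, and barycentric spanners, recalled at the start of the supplement.

**Algorithm 1 (Library-based transfer).** Replace $B$ by $\min\{B,e+1\}$, which leaves $g$ unchanged, and set $Q_0=P_0$. For $b=1,\dots,B$:

1. For each $h\le H$, choose a set $\mathcal C_h\subset\Pi_{(b-1)g}$ of at most $k$ policies. Their laws of $x_h$ under $Q_{b-1}$ must form a spanner of all such laws over $\Pi_{(b-1)g}$.
2. Run the following single policy for $n$ episodes. Draw $h\le H$, then $\gamma\in\mathcal C_h$ and $\pi\in\mathcal L$, all uniformly. Follow $\gamma$ before stage $h$ and $\pi^+$ from stage $h$ on.
3. From each episode, keep the transition at one uniformly random stage. Let $Q_b\in\mathcal N$ maximize the likelihood of these transitions.

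In the remaining episodes, follow a Markov policy that is optimal for $Q_B$.

### 4.2 Regret Analysis

**Theorem 3 (Regret upper bound).** For every $B$, $N$ and $\epsilon\in(0,1)$, Algorithm 1 with a suitable $n$ makes at most $B$ updates and satisfies, on every target,
$$\mathrm{Regret}(N)\le\epsilon HN+A^{g}(kH)^{Ce}\,\Lambda_\epsilon\log(2pqN),$$
where $\Lambda_\epsilon=\min\{\exp(C/\epsilon),\,H^{2H}\epsilon^{-2}\}$.

Let $N_B^*$ be the least $N$ for which some learner with $B$ updates has $\mathrm{Regret}(N)\le HN/16$ on all targets. Theorem 1, and Theorem 3 with $\epsilon=1/32$, give
$$\frac1{8e}\Bigl(\frac{cAsH}{e^2}\Bigr)^{\lfloor e/B\rfloor+1}\ \le\ N_B^*\ \le\ A^{\lfloor e/B\rfloor+1}(kH)^{Ce}\log(2pqA).\tag{1}$$
The left inequality holds for the source of Section 3.1, and the right one holds for every source.

**Remark 4.** The exponent of $A$ in (1) is exact. It is $e+1$ for one update, $2$ for $e/2<B\le e$, and $1$ for $B\ge e+1$. For bounded $B$, with $r\le s$ and $s,H\ge Ce^2$, a factor $(kH)^{\Theta(e)}$ is also necessary.

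**Remark 5.** Without a source, the whole sparse component is unknown. Theorem 1 can then be applied with about $s/2$ keys, which gives an exponent of about $s/(2B)$. When updates are scarce, a source therefore reduces the exponent of the sample size from order $s/B$ to $\lfloor e/B\rfloor+1$.

### 4.3 Challenges and Proof Sketch

An entry of $D$ need not correspond to a single transition. Features may be signed and have full support, so one entry can affect every step of every trajectory. It can also remove the routes on which a policy cover of the source relies. Hence one cannot prove Theorem 2 by cutting trajectories at $e$ changed transitions.

We instead write the generating function of target occupancy as a ratio of determinants of orders $e+1$ and $e$. The denominator and its inverse have norm $(kH)^{O(e)}$. The numerator has degree $O(e)$ in quantities determined by the source, so a spanner of monomials controls it for all targets at once.

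Along a change of policy that the source cannot detect, the numerator has degree at most $e$. The coefficient of degree $i$ in the occupancy describes policies altered at $i$ stages. This is why $e$ altered stages suffice.

## 5 Discussion

Knowing the source does not remove the need to adapt in the target, but it limits the depth of that adaptation to $e+1$.

Three questions remain. First, (1) does not match in $k$ and $H$ when $B$ grows, and we do not know whether $(kH)^{O(e)}$ can be replaced by $(kH)^{O(g)}$. Second, Theorem 3 is polynomial in $H$ for fixed $\epsilon$, and in $1/\epsilon$ for fixed $H$, but not in both together. Extending Theorem 2 to nonstationary $\pi^*$ would remove this restriction. Third, Algorithm 1 is information-theoretic, and we make no claim about its running time.

---

# Supplementary Material

**Notation.** We write $[h]=\{1,\dots,h\}$ and use $\mathrm{TV}$ for total variation distance. Constants may change between lines. Since $e\le k$ and $H\ge2$, factors such as $(Ce)^{Ce}$ are absorbed into $(kH)^{Ce}$. We use two published facts.

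- If a compact set spans a space of dimension $d$, then it contains a basis of that space in which every point of the set has all coordinates in $[-1,1]$. Such a basis is a *spanner* (Awerbuch and Kleinberg, 2008).
- A finite discounted MDP has a stationary policy that is optimal among all policies (Puterman, 1994, Chapter 6).

## A Regret Lower Bound: Proof of Theorem 1

### A.1 Composite representation

The coordinates of $\psi$ are the indicators of the $M$ dead states, together with
$$\psi_{j,u}=\nu_{j,u}-\nu_\dagger,\qquad \psi_\circ=\tfrac12\nu_{e+1,1}+\tfrac12\delta_\star-\nu_\dagger .$$
These are linearly independent. The coordinates of $\phi$ are:

- $M$ copies of the constant $1$;
- for each room, the indicator of the pairs that lead to it in the source;
- the indicator of the state $\star$;
- the indicator of each possible key at each level;
- the indicator of each possible set $\{\kappa_e,\kappa_{e+1}\}$.

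Let $L$ equal $M^{-2}$ on the block of constant features and dead states, and $0$ elsewhere. Then $L$ has rank one and $\phi^\top L\psi=\nu_\dagger$.

The matrix $S$ has a unit entry joining each room's feature to $\psi_{j,u}$. It has two further entries in the row of $\star$, given by $\delta_\star-\nu_\dagger=2\psi_\circ-\psi_{e+1,1}$. Thus $\|S\|_0=(e+1)m+2\le s$.

The matrix $D$ has a unit entry joining the indicator of $\kappa_j$ to $\psi_{j+1,1}$ for each $j<e$. It has one more joining the indicator of $\{\kappa_e,\kappa_{e+1}\}$ to $\psi_\circ$. Thus $\|D\|_0=e$, and only $D$ depends on the keys.

For large $M$ we have $\max\{p,q\}\le2M$. The nonzero entries of the singular vectors of $L$ equal $M^{-1/2}$, so $L$ is incoherent with parameter $2$. Sufficient sparsity then asks that $s+e$ be at most a fixed multiple of $\max\{p,q\}$, which also holds for large $M$. A value of $M$ polynomial in $A,s,H$ suffices.

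### A.2 Values

Consider the stationary policy that walks to the room of the current key, redraws until it sees the key state, and plays the key. One traversal of a level takes at most $T+\log_2m$ stages in expectation. The expected number of traversals before reaching $\star$ is $e+1$. Hence its value is at least
$$H-(e+1)(T+\log_2m)\ge7H/8 .$$

Let $\theta(\pi)$ be the probability that $\pi$ plays $\kappa_{e+1}$ during an episode. The key $\kappa_e$ can be played only once per episode, so $V^\pi\le H(\frac12+\theta(\pi))$. Therefore
$$V^*-V^\pi\ge H\bigl(\tfrac38-\theta(\pi)\bigr).\tag{2}$$

### A.3 Progress between updates

Draw the keys independently and uniformly. Until its first try at level $j$, an episode reveals nothing about $\kappa_j,\kappa_{j+1},\dots$, and that try is fatal unless it equals $\kappa_j$. By successive conditioning we obtain:

(∗) If a policy and the keys before level $j$ are jointly independent of $\kappa_j,\dots,\kappa_{j+i-1}$, then one episode of that policy plays $\kappa_{j+i-1}$ with probability at most $W^{-i}$.

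The updates divide the episodes into phases $1,\dots,B+1$, some possibly empty. For $0\le b\le B$, put $j_b=b(g-1)+1\le e+1$.

Couple the real run with a modified run that uses the same randomness. In phase $b\le B$ of the modified run, every try at a level $j\ge j_b$ is fatal. Let $\mathcal E$ be the event that, for some $b\le B$, the modified run plays $\kappa_{j_b}$ in phase $b$. Outside $\mathcal E$, the runs agree through phase $B$, so they use the same policy in all $N$ episodes.

We claim that $\Pr(\mathcal E)\le eNW^{-g}$.

- If $g\ge2$, then $B\le e$. The modified policy of phase $b$ depends on the keys only through those before level $j_{b-1}$. So (∗) applies to the $g$ keys $\kappa_{j_{b-1}},\dots,\kappa_{j_b}$. The phase is an initial segment of $N$ conditionally independent episodes of this policy, and so contributes at most $NW^{-g}$.
- If $g=1$, then every $j_b$ equals $1$. The modified history through phase $B$ is independent of $\kappa_1$, and each episode contributes at most $1/W$.

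No policy of the modified run depends on $\kappa_{e+1}$. By (∗), if $N\le W^g/(8e)$, the real policies satisfy
$$\mathbb E\,\theta(\pi_n)\le 1/W+\Pr(\mathcal E)\le1/4 .$$
By (2), the regret averaged over the keys is at least $HN/8$. For larger $N$, apply this to the first $\lfloor W^g/(8e)\rfloor$ episodes, since later episodes contribute nonnegative regret. ∎

## B The Source Library: Proof of Theorem 2

### B.1 A determinant formula

Factor $P_0=UY$, where $Y$ has $k$ rows. Using a spanner of the rows of $P-P_0$, padded with zeros if necessary, factor $P-P_0=FZ$. Here $Z$ has $e$ rows, each of $\ell_1$ norm at most $2$, and the entries of $F$ lie in $[-1,1]$.

A *signed rule* is any function $\sigma:\mathcal X\times\mathcal A\to\mathbb R$, and stationary policies are special cases. Let $U_\sigma$ have rows $\sum_a\sigma(x,a)U(x,a)$, and define $F_\sigma$ and $P_\sigma$ in the same way. Then
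$$P_\sigma=U_\sigma Y+F_\sigma Z.$$
Put $K_\sigma=YU_\sigma\in\mathbb R^{k\times k}$. All these matrices are linear in $\sigma$.

We work in the commutative ring $\mathbb R[z,t_1,t_2]/(z^H)$. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients, and it is submultiplicative. Every matrix of the form $I-zX$ is invertible over this ring. Define
$$G_\sigma=\rho(I-zP_\sigma)^{-1}f,\qquad R_\sigma=(I-zU_\sigma Y)^{-1}=I+zU_\sigma(I-zK_\sigma)^{-1}Y.\tag{3}$$
For a stationary policy $\pi$, we have $\|G_\pi\|=J(\pi)$.

Let $\Delta_\sigma=\det(I-zZR_\sigma F_\sigma)$. The Woodbury identity reads
$$(I-zP_\sigma)^{-1}=R_\sigma+zR_\sigma F_\sigma(I-zZR_\sigma F_\sigma)^{-1}ZR_\sigma .$$
With the Schur determinant formula, it gives
$$\Gamma_\sigma:=\Delta_\sigma G_\sigma=\det\begin{pmatrix}I-zZR_\sigma F_\sigma&-ZR_\sigma f\\ z\rho R_\sigma F_\sigma&\rho R_\sigma f\end{pmatrix},\tag{4}$$
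a determinant of order $e+1$.

The same identity gives $\Delta_\sigma^{-1}=\det(I+zZ(I-zP_\sigma)^{-1}F_\sigma)$. For a stationary policy $\pi$, the matrix $P_\pi$ is stochastic, so each entry of this last matrix has norm at most $2H$. Hence $\|\Delta_\pi^{-1}\|\le e!\,(2H)^e$, and
$$J(\pi)\le(2eH)^e\,\|\Gamma_\pi\|.\tag{5}$$

### B.2 Construction of the library

We take three spanners, all determined by the source.

1. For each $x$, choose at most $k$ actions whose rows $U(x,a)$ form a spanner of $\{U(x,a):a\in\mathcal A\}$. Let $\eta$ be the policy that is uniform on these actions.

2. Choose stationary policies $\beta_1,\dots,\beta_d$, with $d\le k^2$, whose matrices $K_{\beta_i}$ form a spanner of $\{K_\pi:\pi\text{ stationary}\}$. Here $d\ge1$, because $K_\pi$ shares the eigenvalue $1$ with $U_\pi Y$. Let $\bar\beta$ be their average, and let $\ell$ be a linear map with $\ell(K_{\beta_i})=\beta_i$. For stationary $\pi$,
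$$K_{\ell(K_\pi)}=K_\pi,\qquad|\ell(K_\pi)|\le k^2\bar\beta\quad\text{pointwise}.\tag{6}$$

3. Let $\xi(\pi)$ list all monomials of degree at most $3(e+1)$ in the entries of $K_\pi,K_\pi^2,\dots,K_\pi^{H-1}$, treating these entries as separate variables. Choose a set $\mathcal L_0$ of stationary policies whose vectors form a spanner of $\{\xi(\pi):\pi\text{ stationary}\}$. Then $|\mathcal L_0|\le(k^2H)^{3e+3}$.

For $\pi\in\mathcal L_0$, define
$$\bar\pi=\tfrac13(\pi+\eta+\bar\beta),\qquad\pi^\circ=(1-\tfrac1H)\pi+\tfrac1H\bar\pi .$$
The library is $\mathcal L=\{\pi^\circ:\pi\in\mathcal L_0\}$.

### B.3 Reduction to the library

Fix $P$, $\rho$, $f$ and $\pi^*$. To each stationary $\pi$ associate the signed rule
$$\tilde\pi=\pi^*+\ell(K_\pi)-\ell(K_{\pi^*}).$$
This rule is affine in $K_\pi$, and it equals $\pi^*$ when $\pi=\pi^*$. By (6), $K_{\tilde\pi}=K_\pi$.

Take $\sigma=\tilde\pi$ in (4) and expand using (3). Each term of each matrix entry contains at most one factor $U_{\tilde\pi}$, one power of $K_\pi$, and one factor $F_{\tilde\pi}$. It therefore has degree at most three in the variables defining $\xi$.

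Consequently, every coefficient of $\Gamma_{\tilde\pi}$ is a fixed linear function of $\xi(\pi)$. The spanner property gives $\Gamma_{\pi^*}=\sum_{\pi\in\mathcal L_0}\alpha_\pi\Gamma_{\tilde\pi}$ with $|\alpha_\pi|\le1$. By (5),
$$J(\pi^*)\le(2eH)^e\,|\mathcal L_0|\max_{\pi\in\mathcal L_0}\|\Gamma_{\tilde\pi}\|.\tag{7}$$

### B.4 From signed rules to policies with $e$ altered stages

Fix $\pi\in\mathcal L_0$. The first spanner provides a signed rule $\sigma$ with $U_\sigma=U_{\pi^*}$ and $|\sigma|\le k\eta$. Put
$$v_1=\pi^*-\sigma,\qquad v_2=\sigma+\ell(K_\pi)-\ell(K_{\pi^*})-\pi,\qquad\pi^\dagger=\tfrac12(\pi^*+\eta).$$
Then $\tilde\pi=\pi+v_1+v_2$, and by (6),
$$U_{v_1}=0,\qquad K_{v_2}=0,\qquad|v_1|\le2k\,\pi^\dagger,\qquad|v_2|\le6k^2\,\bar\pi.\tag{8}$$

Let $\omega=\pi+t_1v_1+t_2v_2$. By (8), $K_\omega=K_\pi$ and $U_\omega=U_\pi+t_2U_{v_2}$. By (3), $R_\omega$ is free of $t_1$ and affine in $t_2$. In (4), the variable $t_1$ therefore appears only through $F_\omega$, affinely and in the first $e$ columns. Hence
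$$\deg_{t_1}\Gamma_\omega\le e,\qquad\deg_{t_2}\Gamma_\omega\le2e+1 .$$

Write $G_{ij}$ for the coefficient of $t_1^it_2^j$ in $G_\omega$. The coefficients of $\Gamma_\omega=\Delta_\omega G_\omega$ within these degree bounds involve only the $G_{ij}$ within the same bounds. Setting $t_1=t_2=1$ gives
$$\|\Gamma_{\tilde\pi}\|\le\|\Gamma_\omega\|\le\|\Delta_\omega\|\sum_{i\le e}\ \sum_{j\le2e+1}\|G_{ij}\|.\tag{9}$$

*Bounding $\Delta_\omega$.* Since $R_\omega$ is affine in $t_2$, it equals its first-order expansion:
$$R_\omega=R_\pi+t_2zR_\pi(U_{v_2}Y)R_\pi .$$
The $H$ coefficients of $R_\pi$ are stochastic matrices. By (8), $U_{v_2}Y$ has absolute row sums at most $6k^2$, and each entry of $F_\omega$ has norm at most $1+2k+6k^2\le9k^2$. So each entry of $I-zZR_\omega F_\omega$ has norm at most $1+2(H+6k^2H^2)\cdot9k^2\le127k^4H^2$. Thus
$$\|\Delta_\omega\|\le(127ek^4H^2)^e.\tag{10}$$

*Bounding $G_{ij}$.* For $h\le H-1$, the coefficient of $z^h$ in $G_{ij}$ is a sum of terms $\rho P_{\sigma_1}\cdots P_{\sigma_h}f$. The terms are indexed by disjoint sets $I_1,I_2\subset[h]$ of sizes $i$ and $j$. The rule is $v_1$ at stages in $I_1$, $v_2$ at stages in $I_2$, and $\pi$ elsewhere.

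Let $\pi_{I_1}\in\Pi_e$ use $\pi^\dagger$ on $I_1$ and $\pi^\circ$ elsewhere. We have $\bar\pi\le H\pi^\circ$, $\pi\le(1-1/H)^{-1}\pi^\circ$ and $(1-1/H)^{-H}\le4$. Since $P$, $\rho$ and $f$ are nonnegative, (8) gives
$$|\rho P_{\sigma_1}\cdots P_{\sigma_h}f|\le4(2k)^i(6k^2H)^j\ \mathbb E_P^{\pi_{I_1}}f(x_{h+1}).$$
Sum over $h$ and over the at most $H^{i+j}$ pairs $(I_1,I_2)$ to obtain
$$\|G_{ij}\|\le4(2kH)^i(6k^2H^2)^j\max_{\pi'\in\Pi_e}J(\pi').\tag{11}$$

Combining (7), (9), (10) and (11) proves the theorem. ∎

### B.5 Proof of Corollary 1

Fix $v\in\mathbb R^p$ and take $f(x)=\max_a(v^\top\phi(x,a))^2$, so that $v^\top\Sigma_{\pi^*}v\le J(\pi^*)$.

For $\pi\in\Pi_e$ and a stage $h$, playing a maximizing action at stage $h$ gives a policy in $\Pi_{e+1}$. The trajectory law of any such policy is at most $4|\mathcal L|(AH)^{e+1}$ times that of $\pi_{\rm fix}$. Summing over $h$ gives
$$J(\pi)\le4|\mathcal L|(AH)^{e+1}\,v^\top\Sigma_{\pi_{\rm fix}}v .$$
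Theorem 2 now yields the first claim.

For the converse, consider the diagonal entry of the design matrix indexed by the indicator of $\kappa_{e+1}$. It is the expected number of plays of that key. By (∗), any fixed policy has $\theta(\pi)\le W^{-(e+1)}$ for some choice of keys. Each play leads to $\star$ with probability $1/2$, so the entry is at most $2W^{-(e+1)}$. For the stationary policy of Section A.2, the entry is at least $7/8-1/2=3/8$. ∎

## C Regret Analysis of Algorithm 1: Proof of Theorem 3

Throughout this section $B\le e+1$, as in the algorithm.

### C.1 Estimation error

The possible targets lie in a union of at most $(pq)^e$ affine spaces of dimension at most $e$. Their diameter in the metric $\max_{x,a}\mathrm{TV}$ is at most $1$. By the volume bound, they have a net $\mathcal N$ of radius $(NH)^{-2}$, itself consisting of possible targets, with
$$|\mathcal N|\le(3pqN^2H^2)^e .$$

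Replacing the target by its nearest net point changes the law of the whole interaction by at most $(NH)^{-1}$ in total variation. It therefore changes the expected total reward by at most $1$, and likewise $NV^*$. At an additive cost of $2$ in regret, we may assume $P\in\mathcal N$.

Let $d_b(x,a)=\mathrm{TV}(P(\cdot\mid x,a),Q_b(\cdot\mid x,a))$. Given the past, the transitions kept in phase $b$ are i.i.d. Write $\mathbb E_b$ for expectation over their state–action law. For $Q\in\mathcal N$, put
$$\chi(Q)=\mathbb E_b\Bigl[1-\sum_{x'}\sqrt{P(x'\mid x,a)\,Q(x'\mid x,a)}\Bigr].$$

Apply Markov's inequality to the square root of the likelihood ratio. It shows that $Q$ has likelihood at least that of $P$ with probability at most $\exp(-n\chi(Q))$. Also, squared total variation is at most twice the quantity in brackets. By a union bound, with probability at least $1-1/(NH)$,
$$\mathbb E_b\,d_b^2\le\zeta:=\frac{2\log(BNH|\mathcal N|)}{n}\qquad\text{for all }b\le B.\tag{12}$$
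We work on this event. Its failure adds at most $1$ to the regret.

### C.2 One-phase bound

Step 1 of the algorithm is possible because the laws of $x_h$ form a compact set of rank at most $k$. For $h\ge2$ they lie in the row space of $Q_{b-1}$, and for $h=1$ they all equal $\rho$.

Define $\varepsilon_0=0$ and
$$\varepsilon_b=\max_{\pi\in\Pi_{bg},\ t\le H}\mathbb E_P^\pi\,d_b(x_t,a_t).$$

**Lemma 1.** For $1\le b\le B$,
$$\varepsilon_b\le2kH\,\varepsilon_{b-1}+2kH\sqrt{k|\mathcal L|(AH)^g\zeta}.$$

*Proof.* Fix $\pi\in\Pi_{bg}$ and $t\le H$. We may assume that its altered stages lie in $[t]$. If there are at most $g$ of them, set $h=1$. Otherwise let $h$ be the $g$-th largest. Before stage $h$, the policy $\pi$ agrees with a member of $\Pi_{(b-1)g}$. From stage $h$ on, it has at most $g$ altered stages.

Let $y(x)\in[0,1]$ be the expectation of $d_b(x_t,a_t)$ when $\pi$ is run under $P$ from $x_h=x$. For every policy in $\Pi_{(b-1)g}$, a stepwise coupling shows that the laws of $x_h$ under $P$ and $Q_{b-1}$ are within $H\varepsilon_{b-1}$ in total variation. This also holds for $b=1$, because then $h=1$.

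Pass from $P$ to $Q_{b-1}$, apply the spanner property, and pass back to $P$. This gives
$$\mathbb E_P^\pi\,y(x_h)\le\sum_{\gamma\in\mathcal C_h}\mathbb E_P^\gamma\,y(x_h)+(k+1)H\varepsilon_{b-1}.$$

Now consider the policy that follows $\gamma$ before stage $h$ and $\pi$ from stage $h$ on. Its trajectory law is at most $4Hk|\mathcal L|(AH)^g$ times that of the policy run in phase $b$. Stage $t$ is kept with probability $1/H$. By Jensen's inequality and (12),
$$\mathbb E_P^\gamma\,y(x_h)\le\sqrt{4H^2k|\mathcal L|(AH)^g\zeta}.$$
Summing over the at most $k$ policies $\gamma$ proves the lemma. ∎

Since $B,g\le e+1$, iterating Lemma 1 gives $\varepsilon_B\le(kH)^{Ce}\sqrt{A^g\zeta}$.

Take $f(x)=\max_ad_B(x,a)$. For $\pi\in\Pi_e$, playing a maximizing action at one stage gives a policy in $\Pi_{e+1}\subset\Pi_{Bg}$. Hence $J(\pi)\le H\varepsilon_B$ on $\Pi_e$. By Theorem 2, every stationary policy satisfies
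$$J(\pi)\le\Theta:=(kH)^{Ce}\sqrt{A^g\zeta}.\tag{13}$$

### C.3 From stationary policies to all Markov policies

**Lemma 2.** If $\Theta\le\max\{(\epsilon/H)\exp(-1/\epsilon),\ \epsilon H^{1-H}\}$, then the values of every Markov policy under $P$ and $Q_B$ differ by at most $3\epsilon H$.

*Proof.* Suppose first that $\Theta\le(\epsilon/H)\exp(-1/\epsilon)$. Extend the process beyond stage $H$, and let $\tau$ be the first stage with $f(x_\tau)>\epsilon/H$. By (13), every stationary policy has $\Pr(\tau\le H)\le\exp(-1/\epsilon)$ under $P$.

Maximizing $\mathbb E\exp(-\tau/(\epsilon H))$ is a discounted MDP problem, so it has a stationary maximizer $\pi'$. Therefore, for every policy $\pi$,
$$\mathbb E_P^\pi(H-\tau)_+\le\epsilon H\,\mathbb E_P^{\pi'}\exp\Bigl(\frac{H-\tau}{\epsilon H}\Bigr)\le\epsilon H\Bigl(1+\exp(1/\epsilon)\Pr\nolimits^{\pi'}(\tau\le H)\Bigr)\le2\epsilon H .$$

Couple the runs of $\pi$ under $P$ and $Q_B$. Each transition taken before $\tau$ breaks the coupling with probability at most $\epsilon/H$, for a total of at most $\epsilon$ within the episode. If none does, the rewards agree through stage $\min\{\tau,H\}$. The values therefore differ by at most $\epsilon H+2\epsilon H$.

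Suppose instead that $\Theta\le\epsilon H^{1-H}$. For a Markov policy $\pi$, the stationary average $\pi'=\frac1H\sum_h\pi_h$ satisfies $\pi_h\le H\pi'$. Thus $J(\pi)\le H^{H-1}\Theta\le\epsilon$. The coupling breaks with probability at most $J(\pi)$, so the values differ by at most $\epsilon H$. ∎

### C.4 Regret decomposition

By (12) and (13), the hypothesis of Lemma 2 holds for
$$n=\bigl\lceil A^g(kH)^{Ce}\Lambda_\epsilon\log(2pqN)\bigr\rceil .$$
The final policy is then $6\epsilon H$-optimal in the target. The exploration phases cost at most $BnH$, which also covers the case $N\le Bn$. Hence
$$\mathrm{Regret}(N)\le BnH+6\epsilon HN+3 .$$
The algorithm uses at most $B+1$ policies, so it makes at most $B$ updates. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. ∎
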